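# Active Regression without Logarithms: Fitting $\ell_p$ Models using Blocks of Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In active regression the design matrix is known, but each label must be paid for. For least squares in $d$ variables, $\Theta(d/\varepsilon)$ labels are necessary and sufficient for a $(1+\varepsilon)$-approximate solution. For $\ell_p$ regression with $p\ne2$, the known upper and lower bounds differ by logarithmic factors. We close this gap for every fixed $1<p<\infty$. The label complexity is $\Theta(d/\varepsilon)$ for $p\le2$ and $\Theta(d^{p/2}/\varepsilon^{p-1})$ for $p\ge2$, and a non-adaptive polynomial-time algorithm attains it. We also treat labels that arrive in predefined blocks, where each block's residual is measured in an arbitrary norm. Then $O(d/\varepsilon^{1+p/2})$ blocks suffice for $p\le2$ and $O(d^{p/2}/\varepsilon^p)$ for $p\ge2$, whatever the block sizes. Both bounds are tight against adaptive algorithms, the second when $1/\varepsilon$ is at most polynomial in $d$. We determine the intermediate rates for $\ell_q$ blocks as well.

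## 1 Introduction

Features are often cheap while responses are expensive. This motivates active regression, in which we see a matrix $A$ with $d$ columns, read a few entries of a vector $b$, and must nearly minimize $\|Ax-b\|_p^p$. No noise model is assumed for $b$.

The standard method samples and reweights rows and then solves the smaller problem. Its analysis controls the sampled loss at all relevant $x$ simultaneously. For $p\neq2$ this has cost logarithmic factors, and it has relied on the loss being a sum over individual rows. Two common settings lack that form.

**Experiments with several responses.** One assay or simulation returns a whole vector of measurements. The cost is the number of experiments. The error on an experiment may be its Euclidean, total or largest residual.

**Robust regression.** One may require a model to fit several perturbed copies of each example, and charge the example for its worst copy. The copies form a block whose residual is measured in the non-smooth $\ell_\infty$ norm.

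**Main contributions.** We determine the label complexity of active $\ell_p$ regression up to a constant factor for every $1<p<\infty$. We then show that blocks with arbitrary norms have the same dependence on $d$ as single rows, but a different dependence on $\varepsilon$ (Table 1). Our algorithms do not minimize a sampled loss. They read at most $3d$ blocks chosen by a Euclidean criterion, and then use each further random block for a single update.

## 2 Setup and background

### 2.1 Notation

Fix $1<p<\infty$ and let $p'=p/(p-1)$. We are given blocks $A_i\in\mathbb R^{k_i\times d}$ and norms $\|\cdot\|_{(i)}$ on $\mathbb R^{k_i}$, for $i\in[G]=\{1,\dots,G\}$. A query to block $i$ reveals its label $b_i\in\mathbb R^{k_i}$. Write
$$F(x)=\sum_{i=1}^G\|A_ix-b_i\|_{(i)}^p,\qquad \mathrm{OPT}=\min_xF(x),\qquad N(x)^p=\sum_{i=1}^G\|A_ix\|_{(i)}^p .$$
For each $b$ fix a minimizer $x^*$. Let $\mathcal U_i$ be the unit ball of the norm dual to $\|\cdot\|_{(i)}$. An algorithm is *non-adaptive* if it chooses all its queries before seeing any label.

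In the upper bounds we discard blocks with $A_i=0$ and restrict $x$ to the row space. Thus we may assume that the stacked matrix has rank $d\geq1$. We abbreviate
$$D=d^{\max\{1,p/2\}},\qquad \gamma=\max\{1+p/2,\ p\}.$$
Unless stated otherwise, constants depend only on $p$, and also on $q$ when the block norms are $\ell_q$. The constant $C$ may change from line to line.

### 2.2 The active regression problem and other related work

The best bounds that we know of for single rows are the following.

**Theorem 1** ([5, 15, 19]). *For blocks of one row, a point with $F(\hat x)\le(1+\varepsilon)\mathrm{OPT}$ can be found with constant probability from*

- *$O(d/\varepsilon)$ labels if $p=2$;*
- *$(d/\varepsilon)\,\mathrm{polylog}(d/\varepsilon)$ labels if $1<p<2$;*
- *$(d^{p/2}/\varepsilon^{p-1})\,\mathrm{polylog}(d/\varepsilon)$ labels if $p>2$.*

These cases are due, respectively, to Chen and Price [5], to Musco, Musco, Woodruff and Yasuda [15], and to Woodruff and Yasuda [19]. Those papers also prove lower bounds that match up to the logarithms. The case $p=1$ is studied in [4, 17]. Euclidean power means, where every $A_i$ is the identity, are treated in [20].

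A related line of work *sparsifies* an objective that is fully known. Jambulapati, Lee, Liu and Sidford [10] reduce a sum of $p$th powers of norms to $\tilde O(D/\varepsilon^2)$ terms under a uniform smoothness assumption, and ask whether the assumption is needed. Without it, their bound is $\tilde O(d^{2-1/p}/\varepsilon^2)$ for $p\le2$. Manoj and Ovsiankin [14] treat $\ell_q$ blocks. Recent work gives sparsifiers of linear size for subspaces of $L_p$ with $p\le2$ [18, 22]. Applying these results directly to $F$ requires knowing $b$.

Our proofs use several existing ideas:

- Lewis's change of density [12] and its block versions [10, 14].
- The barrier method of [1], randomized in the manner of Chkifa and Dolbeault [6]; see also [5].
- Mirror descent [16] with restarts [11]. Preconditioned, importance-sampled stochastic gradients were applied to $\ell_p$ regression in [21].
- The trace potential from the analysis of AdaGrad [8].
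- The passage from a Bayesian analysis to a worst-case guarantee, as in [2].

## 3 The block regression algorithm

We first rescale the blocks so that none of them is too steep.

**Definition 1.** The problem is in **block Lewis position** if there are positive probabilities $\nu_1,\dots,\nu_G$ such that the matrices $\tilde A_i=\nu_i^{-1/p}A_i$ satisfy two conditions.

1. $\|\tilde A_i^Tu\|_2\le1$ for every $i$ and every $u\in\mathcal U_i$.
2. There are finitely many **anchors** $a_j=\tilde A_{i(j)}^Tu_j$, with $u_j\in\mathcal U_{i(j)}$, and weights $\mu_j>0$ such that
$$\sum_{j:\,i(j)=i}\mu_j=\nu_i\quad\text{for all } i,\qquad d\sum_j\mu_ja_ja_j^T=I .$$

Lemma 1 below shows that a change of variables always achieves this position. Put $\tilde b_i=\nu_i^{-1/p}b_i$ and $\rho_i(x)=\|\tilde A_ix-\tilde b_i\|_{(i)}$. Then $F(x)=\mathbb E_{i\sim\nu}\,\rho_i(x)^p$, and each $\rho_i$ is convex and $1$-Lipschitz in the Euclidean norm.

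**Definition 2.** The **convexity exponent** is $s=\max\{2,p\}$ if all blocks have one row. Otherwise it is $s=\max\{2,p,q\}$ if all block norms are $\ell_q$ with $1<q<\infty$. In all remaining cases it is $s=\infty$, with $1/s=0$.

### 3.1 Algorithm details

The algorithm keeps a weight $w_j$ for each anchor and, when $w_j>0$, a guess $y_j$ for $\langle a_j,x^*\rangle$. The weights always satisfy
$$H:=\sum_jw_ja_ja_j^T\succeq I/d,\qquad \sum_jw_j\le12. \tag{1}$$

> **Algorithm 1: Block regression**
>
> **Input:** a problem in block Lewis position and an accuracy $\varepsilon\in(0,1)$.
>
> 1. *Seed selection:* Draw weights $w$ with at most $3d$ nonzero entries, using Lemma 2. For each $w_j>0$, query block $i(j)$ and set $y_j=\langle u_j,\tilde b_{i(j)}\rangle$.
> 2. *Refinement:* For $\delta=1,\frac12,\frac14,\dots$, ending with the first $\delta\le\varepsilon$, run a phase of accuracy $\delta$ to obtain $\hat x$. After each phase, set $w=\mu$ and $y_j=\langle a_j,\hat x\rangle$.
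> 3. *Output:* Return the last $\hat x$.

A phase queries $n$ blocks $i_1,\dots,i_n$ drawn independently from $\nu$. It forms points $x_0,\dots,x_n$ and returns $\hat x=\frac1n\sum_{t=1}^nx_{t-1}$. We use two kinds of phase.

**Descent phase.** This is used when $p\ge2$ or when all blocks have one row. For a small constant $c_0\in(0,1)$, set
$$\zeta=c_0\delta,\qquad \eta=\zeta^{\gamma-1}/D,\qquad n=\begin{cases}\lceil d/\zeta\rceil,&p<2,\\ \lceil D\delta^{p/s}\zeta^{-p}\rceil,&p\ge2.\end{cases}$$
Keep a number $\theta_j$ for each anchor, initially zero. The current point is
$$x=H^{-1}\sum_jw_j(y_j+\xi_j)a_j,\qquad \xi_j=\operatorname{sign}(\theta_j)|\theta_j|^{p'-1}. \tag{2}$$
At step $t$, take a subgradient $g$ of $\rho_{i_t}^p$ at $x_{t-1}$, and subtract $\eta\langle a_j,H^{-1}g\rangle$ from each $\theta_j$.

**Posterior phase.** This is used in the remaining cases. It takes a finitely supported prior on $b$ and lets $x_t$ be the posterior mean of $x^*$ given everything observed so far. A minimax argument will remove the prior.

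Given the position and subgradients, the algorithm with descent phases uses an expected polynomial number of real operations. For single rows, the numbers $d\nu_i$ are the usual $\ell_p$ Lewis weights. Constant-factor approximations to these are computable in polynomial time [7]. After whitening, they give Definition 1 with a constant in place of $1$ in the first condition, which changes only the constants in our analysis.

### 3.2 Theoretical results and discussion

**Theorem 2.** *For any blocks and norms and any $\varepsilon\in(0,1)$, there is a randomized non-adaptive algorithm that queries*
$$O\big(D\,\varepsilon^{\,p/s-\gamma}\big)$$
*blocks and satisfies $\mathbb E F(\hat x)\le(1+\varepsilon)\mathrm{OPT}$ for every $b$. If $p\ge2$ or all blocks have one row, Algorithm 1 with descent phases has this guarantee.*

Running with $\varepsilon/3$ and applying Markov's inequality to $F(\hat x)-\mathrm{OPT}$ gives a $(1+\varepsilon)$-approximation with probability at least $2/3$. The next result shows that adaptive queries cannot improve on this.

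**Theorem 3.** *Let $q\in[1,\infty]$. Put $s=\max\{2,p,q\}$ if $q>1$, and $s=\infty$ if $q=1$. Let $d\ge4$, and let $\varepsilon$ be below a sufficiently small constant. If $2<p<s$, assume also that $\varepsilon\ge d^{-\kappa}$ for a fixed $\kappa$, on which the constants may depend.*

*There is a design with $\ell_q$ blocks of at most two rows for which the following holds. Every algorithm that, for each $b$, finds a $(1+\varepsilon)$-approximation with probability at least $2/3$ needs $\Omega(D\varepsilon^{p/s-\gamma})$ queries. If $s=\max\{2,p\}$, blocks of one row suffice.*

**Corollary 1.** *For $d\geq4$ and sufficiently small $\varepsilon$, the label complexity of active $\ell_p$ regression is $\Theta(d/\varepsilon)$ for $1<p\le2$, and $\Theta(d^{p/2}/\varepsilon^{p-1})$ for $2\le p<\infty$.*

**Table 1.** Number of queries. The lower bounds marked † assume $1/\varepsilon\le\mathrm{poly}(d)$ when $2<p<s$.

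| Setting | $1<p<2$ | $p=2$ | $p>2$ |
|---|---|---|---|
| One row, prior work [5, 15, 19] | $\tilde\Theta(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ | $\tilde\Theta(d^{p/2}/\varepsilon^{p-1})$ |
| One row, this paper | $\Theta(d/\varepsilon)$ | $\Theta(d/\varepsilon)$ | $\Theta(d^{p/2}/\varepsilon^{p-1})$ |
| $\ell_q$ blocks, this paper | $\Theta(d/\varepsilon^{1+p/2-p/s})$ | $\Theta(d/\varepsilon^{2-2/s})$ | $\Theta(d^{p/2}/\varepsilon^{p-p/s})$ † |
| Arbitrary norms, this paper | $\Theta(d/\varepsilon^{1+p/2})$ | $\Theta(d/\varepsilon^2)$ | $\Theta(d^{p/2}/\varepsilon^{p})$ † |

**Smoothness.** Theorem 2 assumes none. For squares of arbitrary norms it solves regression from $O(d/\varepsilon^2)$ blocks, whereas the general sparsifier of [10] has $\tilde O(d^{3/2}/\varepsilon^2)$ terms. We make no claim that the queried blocks form a sparsifier.

**The price of blocks.** A block with two rows can have a loss that is flat on an interval. A few large labels can then decide where in that interval the minimizer lies. This is the source of the larger powers of $1/\varepsilon$.

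**Computation.** For $p<2$ and blocks with several rows, Theorem 2 bounds only the number of queries. The estimator comes from minimax and compactness arguments, and we claim no running time for it.

### 3.3 Proof sketch of main result

Complete proofs are in the Appendix. Two lemmas prepare the first phase.

**Lemma 1.** *An invertible linear change of variables puts the problem in block Lewis position.*

**Lemma 2.** *Without reading labels, one can draw weights $w\ge0$ that always satisfy (1), have at most $3d$ nonzero entries, and obey $\mathbb Ew_j\le12\mu_j$ for all $j$.*

**Phase lemmas.** We measure the quality of the guesses at the start of a phase by
$$R=\sum_jw_j\,|\langle a_j,x^*\rangle-y_j|^p .$$
The seed gives $\mathbb ER\le12\,\mathrm{OPT}$. It need not give a point with small loss, but the phases require only a bound on $R$. In the next two lemmas $K_1$ is any constant, and $c_0$ and the implied constants may depend on it.

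**Lemma 3.** *Suppose $p\ge2$ or all blocks have one row, and fix $b$. If $\mathbb ER\le K_1\delta^{p/s}\mathrm{OPT}$, then a descent phase makes $O(D\delta^{p/s-\gamma})$ queries and gives $\mathbb EF(\hat x)\le(1+\delta)\mathrm{OPT}$.*

**Lemma 4.** *Suppose $1<p<2$ and $b$ is drawn from a known, finitely supported prior. If $\mathbb ER\le K_1\delta^{p/s}\,\mathbb E\,\mathrm{OPT}$, then a posterior phase with $O(d\,\delta^{p/s-\gamma})$ queries gives $\mathbb EF(\hat x)\le(1+\delta)\,\mathbb E\,\mathrm{OPT}$.*

Lemma 3 analyzes mirror descent on the errors of the guesses. For $p<2$ it uses the fact that the gradient directions of single rows are spread evenly. This fails for larger blocks, where the labels can make the gradients of many blocks parallel.

Lemma 4 handles this difficulty by looking ahead. A step can have a large expected excess loss only if the posterior mean moves in the gradient direction. If much movement remains in that direction, the curvature of $z\mapsto|z|^p$ compensates for the step. Otherwise, the step uses up part of a trace potential of the remaining movement. The initial value of that potential is $O(d\,\mathbb ER)$ in expectation.

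**Remark.** For every $p$, the only embedding property that we use is the one-sided Euclidean bound in (1). The proof needs no $\ell_p$ subspace embedding and no chaining.

## 4 Conclusion

We found the label complexity of active $\ell_p$ regression up to constants for all $1<p<\infty$, and extended the result to blocks with arbitrary norms. Three questions remain. The first is to find an efficient estimator for general blocks when $p<2$. The second is the optimal dependence on the failure probability. The third is the exact rate when $2<p<s$ and $\varepsilon$ is smaller than every inverse power of $d$.

## A Supplementary material

We first derive Theorem 2 from Lemmas 1–4, then prove those lemmas, and finally prove the lower bound.

### A.1 Proof of Theorem 2

**Growth of the loss.** There is a constant $K$ such that, for all $b$ and $x$,
$$N(x-x^*)^p\le K\,(F(x)-\mathrm{OPT})^{p/s}\,F(x)^{1-p/s}, \tag{3}$$
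where $0^0=1$. For $s=\infty$ this is the triangle inequality, with $K=2^p$.

For finite $s$ we use the fact that $\ell_p(\ell_q)$, with $1<p,q<\infty$, has a modulus of convexity of power type $\max\{2,p,q\}$ ([9]; see also [13, Theorem 1.f.1]). That is, there is $c>0$ such that all $v,v'$ in its unit ball satisfy
$$\|(v+v')/2\|\le1-c\|v-v'\|^s .$$
Blocks of one row correspond to $q=p$. If $F(x)=0$, then (3) is trivial. Otherwise, apply this inequality to the residuals of $x$ and $x^*$ divided by $F(x)^{1/p}$. Since $F((x+x^*)/2)\ge\mathrm{OPT}$,
$$c\left(\frac{N(x-x^*)}{F(x)^{1/p}}\right)^s\le1-\left(\frac{\mathrm{OPT}}{F(x)}\right)^{1/p}\le1-\frac{\mathrm{OPT}}{F(x)} .$$
This gives (3).

**Induction over the phases.** Let $P=\mathbb E\,\mathrm{OPT}$, where $b$ is fixed for descent phases and is drawn from the prior for posterior phases. Put $K_1=\max\{12,2K\}$.

In the first phase, $|\langle a_j,x^*\rangle-y_j|\le\rho_{i(j)}(x^*)$. The weights are independent of $b$, so Lemma 2 gives $\mathbb ER\le12P$.

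In a later phase, the preceding output satisfies $\mathbb EF(\hat x)\le(1+2\delta)P\le2P$ by induction. Definition 1 gives
$$R=\sum_j\mu_j|\langle a_j,x^*-\hat x\rangle|^p\le N(x^*-\hat x)^p .$$
By (3) and Hölder's inequality, $\mathbb ER\le K(2\delta P)^{p/s}(2P)^{1-p/s}\le K_1\delta^{p/s}P$.

Thus Lemma 3 or Lemma 4 applies to every phase. Since $\gamma-p/s\ge1$, the query counts form a geometric series. Their sum, including the seed, is at most some $Q=O(D\varepsilon^{p/s-\gamma})$ that does not depend on the prior. This proves the theorem for descent phases.

**Removing the prior.** We now show the dependence on $b$ in the notation. Let $\mathcal B$ be a finite set of label vectors, and let $\mathcal X$ be the convex hull of their minimizers. A deterministic rule consists of a set $S$ of at most $Q$ blocks and a map $f$ from $\{b_S:b\in\mathcal B\}$ to $\mathcal X$. The risk vectors
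$$\big(F_b(f(b_S))-(1+\varepsilon)\mathrm{OPT}_b\big)_{b\in\mathcal B}$$
of these rules form a compact subset of $\mathbb R^{\mathcal B}$.

For any prior on $\mathcal B$, fix the best outcome of the internal randomness of Algorithm 1. This gives a rule whose average risk is at most zero. By the separation theorem, the convex hull of the risk vectors therefore meets the nonpositive orthant. Since $F_b$ is convex, rules with the same $S$ can be merged by averaging their outputs. We obtain probabilities $\lambda_S$ and maps $f_S$ such that
$$\sum_{|S|\le Q}\lambda_SF_b(f_S(b_S))\le(1+\varepsilon)\mathrm{OPT}_b \tag{4}$$
for all $b\in\mathcal B$.

To pass to all $b$, regard each value $f_S(b_S)$ as a separate coordinate in the one-point compactification of $\mathbb R^d$. The product of all these spaces with the simplex of vectors $\lambda$ is compact by Tychonoff's theorem. Set $F_b(\infty)=\infty$ and $0\cdot\infty=0$. Since $F_b$ is coercive, the left side of (4) is lower semicontinuous.

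Hence each $b$ defines a closed subset of the product. We have shown that any finitely many of these subsets intersect, so all of them do. At a common point, (4) forces $f_S$ to be finite whenever $\lambda_S>0$. The required algorithm draws $S\sim\lambda$ and returns $f_S(b_S)$. ∎

### A.2 Proof of Lemma 3

Condition on $(w,y)$ and put $\xi_j^*=\langle a_j,x^*\rangle-y_j$. By (2),
$$\sum_jw_j(\xi_j-\xi_j^*)a_j=H(x-x^*). \tag{5}$$
Define
$$W(\theta)=\sum_jw_j\left(\frac{|\theta_j|^{p'}}{p'}-\theta_j\xi_j^*+\frac{|\xi_j^*|^p}{p}\right),\qquad U(\theta)=\sum_jw_j|\theta_j|^{p'} .$$
Then $W(0)=R/p$. Young's inequality gives $W\ge0$ and $U\le C(W+R)$.

Consider one step from the point $x$, and abbreviate $\rho_i=\rho_i(x)$. If block $i$ is drawn, the subgradient has the form $g_i=p\rho_i^{p-1}v_i$, where $v_i\in\tilde A_i^T\mathcal U_i$. In particular $\|v_i\|_2\le1$. Let $K_{ij}=\langle a_j,H^{-1}v_i\rangle$. By (1),
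$$|K_{ij}|\le d,\qquad \sum_jw_jK_{ij}^2=v_i^TH^{-1}v_i\le d. \tag{6}$$

By (5), the step changes $W$ by $-\eta\langle g_i,x-x^*\rangle+B_i$, where $B_i$ is the remainder after the first-order expansion of $U/p'$. By convexity,
$$\mathbb E_{i\sim\nu}\langle g_i,x-x^*\rangle\ge F(x)-\mathrm{OPT}.$$
For a scalar increment $z$, the remainder of $|\theta|^{p'}$ is at most $C|z|^{p'}$ if $p'\le2$. It is at most $C(|\theta|^{p'-2}z^2+|z|^{p'})$ if $p'>2$.

Let $e_t=\mathbb EF(x_t)-\mathrm{OPT}\ge0$ and $e=\frac1n\sum_{t=1}^ne_{t-1}$. By convexity, $\mathbb EF(\hat x)-\mathrm{OPT}\le e$. The constants $C$ below do not depend on $c_0$.

**The case $p\ge2$.** Hölder's inequality, (1) and (6) give $\sum_jw_j|K_{ij}|^{p'}\le12d^{p'/2}$. Hence
$$\mathbb E_iB_i\le C\eta^{p'}d^{p'/2}F(x)=C\eta\zeta F(x).$$
Summing over the steps and using $W\ge0$, we get
$$\eta ne\le R+C\eta\zeta n(\mathrm{OPT}+e).$$
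Take $c_0$ small enough that $C\zeta\le1/2$. Since $\eta n\ge\delta^{p/s}/\zeta$,
$$e\le2\zeta\delta^{-p/s}R+2C\zeta\,\mathrm{OPT}.$$
The average of the right side over $(w,y)$ is at most $2(K_1+C)c_0\delta\,\mathrm{OPT}$. For small $c_0$ this is at most $\delta\,\mathrm{OPT}$.

**The case $p<2$, with blocks of one row.** Here $s=2$. Each set $\tilde A_i^T\mathcal U_i$ is a segment, and the anchors constructed in Lemma 1 are its endpoints. Thus $\sum_i\nu_iv_iv_i^T\preceq I/d$, and
$$\sum_i\nu_iK_{ij}^2\le\|H^{-1}a_j\|_2^2/d\le d\qquad\text{for every }j. \tag{7}$$
Put $\lambda=\eta d=\zeta^{p/2}\le1$. Since $2p-2=2p/p'$, the weighted AM–GM inequality gives
$$|\theta_j|^{p'-2}\rho_i^{2p-2}\le\lambda^{-2/p'}\big(|\theta_j|^{p'}+\lambda\rho_i^p\big).$$
We use (7) on the terms with $|\theta_j|^{p'}$, and (6) on the terms with $\rho_i^p$. This yields
$$\mathbb E_iB_i\le C\eta^2d\,\lambda^{-2/p'}\big(U+\lambda F(x)\big)+C\eta^{p'}d^{p'-1}F(x)\le C\frac\zeta dU+C\eta\zeta F(x).$$
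The last step uses $\lambda^{2-2/p'}=\lambda^{2/p}=\zeta$ and $p'-1\ge2/p$.

Let $W_t$ be the expected potential after $t$ steps. Using $U\le C(W+R)$, and taking $c_0$ small enough to absorb the term $C\eta\zeta e_{t-1}$, we obtain
$$W_t\le\Big(1+\frac{C\zeta}d\Big)W_{t-1}+\frac{C\zeta}dR+C\eta\zeta\,\mathrm{OPT}-\frac\eta2e_{t-1}.$$
Divide by $(1+C\zeta/d)^t$ and sum over $t\le n$. Since $n\zeta/d\le2$, these divisors lie between $1$ and a constant. Therefore
$$e\le C\Big(\frac R{\eta n}+\zeta\,\mathrm{OPT}\Big)\le C\big(\zeta^{1-p/2}R+\zeta\,\mathrm{OPT}\big).$$
The average over $(w,y)$ is at most $C(K_1c_0^{1-p/2}+c_0)\delta\,\mathrm{OPT}$. For small $c_0$ this is at most $\delta\,\mathrm{OPT}$. ∎

### A.3 Proof of Lemma 4

In this section $1<p<2$, so $\gamma=1+p/2$. For $r\ge0$ define
$$\psi_r(z)=z^2\max\{r,|z|\}^{p-2},\qquad\psi_r(0)=0 .$$
For $r>0$ this equals $\min\{r^{p-2}z^2,|z|^p\}$. Taylor's formula with integral remainder gives
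$$|r+z|^p\ge r^p+pr^{p-1}z+\tfrac{p(p-1)}4\psi_r(z), \tag{8}$$
because $|r+tz|\le2\max\{r,|z|\}$ for $0\le t\le1$.

We also use Jensen's inequality in the form
$$v^TM^\alpha v\le(v^TMv)^\alpha\qquad(M\succeq0,\ \|v\|_2\le1,\ 0<\alpha\le1). \tag{9}$$

#### A.3.1 Two auxiliary inequalities

**Lemma 5.** *Let $M'\succeq0$, $M=M'+\Delta\Delta^T$ and $h=\operatorname{tr}M^{p/2}-\operatorname{tr}(M')^{p/2}$. Then $h\geq0$, and every $v$ with $\|v\|_2\le1$ satisfies*
$$\langle v,\Delta\rangle^2\le2h\,(v^TMv)^{1-p/2}.$$

*Proof.* Restrict to the range of $M$ and project $v$ onto it. We may thus assume that $M$ is invertible. The function $X\mapsto\operatorname{tr}X^{p/2}$ is concave on positive semidefinite matrices, so $h\ge\frac p2\Delta^TM^{p/2-1}\Delta$. By Cauchy–Schwarz,
$$\langle v,\Delta\rangle^2\le(\Delta^TM^{p/2-1}\Delta)(v^TM^{1-p/2}v).$$
Now apply (9). ∎

For a real random variable $z$ and a filtration $\mathcal G_0\subseteq\dots\subseteq\mathcal G_n$ on a finite probability space, define the square function by
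$$S(z)^2=\mathbb E[z|\mathcal G_0]^2+\sum_{k=1}^n\big(\mathbb E[z|\mathcal G_k]-\mathbb E[z|\mathcal G_{k-1}]\big)^2 .$$
Orthogonality gives $\mathbb ES(z)^2\le\mathbb Ez^2$. Burkholder's inequality [3] states that
$$\mathbb ES(z)^p\le C\,\mathbb E|z|^p, \tag{10}$$
with $C$ depending only on $p$.

**Lemma 6.** *For every fixed $r\ge0$, $\mathbb E\psi_r(S(z))\le C\,\mathbb E\psi_r(z)$.*

*Proof.* The case $r=0$ is (10). For $r>0$, let $z'=z\mathbf 1\{|z|\le r\}$ and $z''=z-z'$. Then $S(z)\le S(z')+S(z'')$. The function $\psi_r$ increases on $[0,\infty)$ and satisfies $\psi_r(2t)\le4\psi_r(t)$. Hence
$$\mathbb E\psi_r(S(z))\le4r^{p-2}\mathbb ES(z')^2+4\mathbb ES(z'')^p\le C\,\mathbb E\big[r^{p-2}(z')^2+|z''|^p\big]=C\,\mathbb E\psi_r(z).\qquad∎$$

#### A.3.2 Analysis of the posterior mean

Let $\mathcal F_t$ contain the seed weights and all indices and labels observed through step $t$ of the phase, including those of earlier phases. Put
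$$x_t=\mathbb E[x^*|\mathcal F_t],\qquad\Delta_t=x_t-x_{t-1},\qquad M_t=\sum_{k=t}^n\Delta_k\Delta_k^T,\qquad h_t=\operatorname{tr}M_t^{p/2}-\operatorname{tr}M_{t+1}^{p/2},$$
with $M_{n+1}=0$.

**The total potential.** By (1) and (9),
$$\sum_{t=1}^nh_t=\operatorname{tr}M_1^{p/2}\le d\sum_jw_j\,a_j^TM_1^{p/2}a_j\le d\sum_jw_j\,(a_j^TM_1a_j)^{p/2}.$$
The numbers $w_j,y_j$ are $\mathcal F_0$-measurable. For the filtration $(\mathcal F_t)$ we have $a_j^TM_1a_j\le S(\langle a_j,x^*\rangle-y_j)^2$. Applying (10) conditionally on $\mathcal F_0$ gives
$$\mathbb E\sum_{t=1}^nh_t\le Cd\,\mathbb ER. \tag{11}$$

**One step.** Let $r_t=\rho_{i_t}(x_{t-1})$. By a fixed rule, choose $u\in\mathcal U_{i_t}$ with $\langle u,\tilde A_{i_t}x_{t-1}-\tilde b_{i_t}\rangle=r_t$. Put
$$v_t=\tilde A_{i_t}^Tu,\qquad z_t=\langle v_t,x^*-x_{t-1}\rangle .$$
Then $r_t$ and $v_t$ are $\mathcal F_t$-measurable, and $\|v_t\|_2\le1$. Moreover,
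$$\rho_{i_t}(x^*)\ge|r_t+z_t|,\qquad\mathbb E[z_t|\mathcal F_t]=\langle v_t,\Delta_t\rangle .$$

Write $P=\mathbb E\,\mathrm{OPT}$. The index $i_t$ is independent of $(b,\mathcal F_{t-1})$, so $\mathbb Er_t^p=\mathbb EF(x_{t-1})$ and $\mathbb E\rho_{i_t}(x^*)^p=P$. Taking expectations in (8) yields
$$\mathbb EF(x_{t-1})-P+\tfrac{p(p-1)}4\,\mathbb E\psi_{r_t}(z_t)\le p\,\mathbb E\big[r_t^{p-1}|\langle v_t,\Delta_t\rangle|\big]. \tag{12}$$

Let $\sigma_t=(v_t^TM_tv_t)^{1/2}$ and $\Psi_t=\psi_{r_t}(\sigma_t)$. The quantity $\sigma_t$ is exactly the square function of $z_t$ for the filtration $\mathcal F_t\subseteq\dots\subseteq\mathcal F_n$. Conditionally on $\mathcal F_t$ the number $r_t$ is fixed, so Lemma 6 gives
$$\mathbb E\Psi_t\le C\,\mathbb E\psi_{r_t}(z_t). \tag{13}$$

Let $m_t=\max\{r_t,\sigma_t\}$. Then $\Psi_t=m_t^{p-2}\sigma_t^2$ when $m_t>0$, and always $m_t^p\le r_t^p+\Psi_t$. By Lemma 5,
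$$\begin{aligned}r_t^{p-1}|\langle v_t,\Delta_t\rangle|&\le\sqrt{2h_t}\;m_t^{p-1}\sigma_t^{1-p/2}\\&=\sqrt{2h_t}\;\Psi_t^{(2-p)/4}m_t^{p^2/4}\\&\le\sqrt{2h_t}\;\Psi_t^{(2-p)/4}(r_t^p+\Psi_t)^{p/4}.\end{aligned} \tag{14}$$

**Summing the steps.** Define
$$V=\frac1n\sum_{t=1}^n\big(\mathbb EF(x_{t-1})-P+\mathbb E\Psi_t\big).$$
Each term $\mathbb EF(x_{t-1})-P$ is nonnegative. Hence both $\mathbb EF(\hat x)-P$ and $\frac1n\sum_t\mathbb E\Psi_t$ are at most $V$. Also $\frac1n\sum_t\mathbb E[r_t^p+\Psi_t]=P+V$.

The exponents $\frac12$, $\frac{2-p}4$ and $\frac p4$ in (14) sum to one. Combining (11)–(14) with Hölder's inequality over both $t$ and the probability space gives
$$V\le C\left(\frac{d\,\mathbb ER}n\right)^{1/2}V^{(2-p)/4}(P+V)^{p/4}.$$
If $P=0$, then $\mathbb ER=0$ and so $V=0$. If $V=0$ we are done. Otherwise, rearranging gives
$$\frac{V^\gamma}{(P+V)^{\gamma-1}}\le\frac{CK_1d\,\delta^{p/s}}n\,P .$$
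Take $n=\lceil C_1d\,\delta^{p/s-\gamma}\rceil$, with $C_1$ so large that the right side is at most $2^{1-\gamma}\delta^\gamma P$. The left side is strictly increasing in $V$, and at $V=\delta P$ it is at least $2^{1-\gamma}\delta^\gamma P$. Thus $V\le\delta P$. ∎

### A.4 Proof of Lemma 1

We follow Lewis's determinant argument [12]. For a $d\times d$ matrix $X$ let
$$\tau_i(X)=\max_{u\in\mathcal U_i}\|X^TA_i^Tu\|_2,\qquad\alpha(X)=\Big(\sum_i\tau_i(X)^p\Big)^{1/p}.$$
The rank assumption makes $\alpha$ a norm. Maximize $|\det X|$ over its unit ball. The maximizer is invertible, and we replace each $A_i$ by $A_iX$. In the new coordinates, $\alpha(I)=1$ and $|\det Y|\le\alpha(Y)^d$ for every $Y$.

Set $\nu_i=\tau_i(I)^p>0$. These numbers sum to one, and the first condition of Definition 1 holds. Let $E_i$ be the nonempty compact set of unit vectors in $\tilde A_i^T\mathcal U_i$.

For symmetric $Z$, take the right derivative of $\det(I+tZ)\le\alpha(I+tZ)^d$ at $t=0$. By the usual formula for the directional derivative of a maximum,
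$$\frac{\operatorname{tr}Z}d\le\sum_i\nu_i\max_{a\in E_i}a^TZa .$$
The right side is the support function of the compact convex set $\sum_i\nu_i\operatorname{conv}\{aa^T:a\in E_i\}$. This set therefore contains $I/d$. Writing out the finite convex combinations gives the anchors and their weights. ∎

### A.5 Proof of Lemma 2

Let $v_j=\sqrt{d\mu_j}\,a_j$, so that $\sum_jv_jv_j^T=I$. For $B\succ\ell I$ write $\Phi_\ell(B)=\operatorname{tr}(B-\ell I)^{-1}$. When $\Phi_\ell(B)\le1/2$, set
$$L_j=\frac{v_j^T(B-(\ell+1)I)^{-2}v_j}{\Phi_{\ell+1}(B)-\Phi_\ell(B)}-v_j^T(B-(\ell+1)I)^{-1}v_j .$$
We use two facts from [1] (Lemma 3.4 and the proof of Lemma 3.5):

- $\sum_jL_j\ge1/2$.
- If $L_j>0$, then $B'=B+v_jv_j^T/L_j$ satisfies $B'\succ(\ell+1)I$ and $\Phi_{\ell+1}(B')\le\Phi_\ell(B)$.

Start with $B=0$ and $\ell=-2d$. At each step, choose $j$ with probability proportional to $\max\{L_j,0\}$, replace $B$ by $B'$, and increase $\ell$ by one. By the first fact, the expected coefficient added to any fixed $v_jv_j^T$ in one step is at most $2$.

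After $3d$ steps, $B=\sum_jt_jv_jv_j^T\succeq dI$ and $\mathbb Et_j\le6d$. Put $w_j=\mu_jt_j/d$. Then $\sum_jw_ja_ja_j^T=B/d^2\succeq I/d$ and $\mathbb Ew_j\le6\mu_j$.

By Markov's inequality, $\sum_jw_j\le12$ with probability at least $1/2$. Repeat the construction until this happens. The conditioning at most doubles each $\mathbb Ew_j$. ∎

### A.6 Proof of Theorem 3

The map $(z,z')\mapsto\frac12(z+z',z-z')$ is an isometry from $\ell_\infty^2$ onto $\ell_1^2$. Thus the case $q=1$ follows from $q=\infty$, and we assume $q>1$.

Each block will depend on $x$ through one number $z=\langle a,x\rangle$. It receives either an *outlier* label, with loss $|z-y|^p$ for some $y$, or an *ordinary* label, with loss $\beta(z)$. These losses are realized as follows.

- If $s>\max\{2,p\}$, then $s=q$. The block maps $x$ to $(z,0)$, outlier labels are $(y,0)$, and the ordinary label is $(0,1)$. So $\beta(z)=\|(z,1)\|_q^p$.
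- If $s=p>2$, the block has one row and the ordinary label is $0$. So $\beta(z)=|z|^p$.
- If $s=2$, the block has one row and no ordinary labels will occur.

Whenever $\beta$ is used, it is minimized at $0$ and has $\beta(0)\le1$. For $0<t\le1$ it satisfies
$$\beta(z)-\beta(0)\le|z|^p\quad\text{for all }z,\qquad\beta(z)-\beta(0)\le t\quad\text{if }|z|\le t^{1/s}. \tag{15}$$
Consider an algorithm that makes at most $Q$ queries, without loss of generality to distinct blocks.

**The case $p\le2$.** Let $\omega=80\sqrt\varepsilon\le1/2$ and $\Lambda=\omega^{2/s-1}\ge1$. For each coordinate $k\in[d]$, use $m$ blocks with $z=x_k$. Draw $\sigma\in\{\pm1\}^d$ uniformly. Given $\sigma$, label the blocks independently. A block of coordinate $k$ is ordinary with probability $1-\Lambda^{-p}$. It is an outlier with $y=\pm\Lambda$ with probability $\Lambda^{-p}(1\pm\sigma_k\omega)/2$. Its expected loss is
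$$\ell_k(z)=(1-\Lambda^{-p})\beta(z)+\frac{1+\sigma_k\omega}2\Big|1-\frac z\Lambda\Big|^p+\frac{1-\sigma_k\omega}2\Big|1+\frac z\Lambda\Big|^p .$$

We have $\ell_k(0)\le2$. By convexity, $\ell_k(z)\ge\ell_k(0)$ whenever $\sigma_kz\le0$. Next take $z=\sigma_k\omega\Lambda/4$, which satisfies $|z|\le(\omega^2/16)^{1/s}$. Using (15) and the inequality $|1-t|^p\le1-pt+t^2$, we get
$$\min\ell_k\le\ell_k(0)+\frac{\omega^2}{16}-\frac{p\omega^2}4+\frac{\omega^2}{16}\le\ell_k(0)-\frac{\omega^2}8 .$$

Choose $m$ so large that, with probability at least $0.99$, all label frequencies are within a factor $1\pm\varepsilon$ of their probabilities. On this event, $F(x)/m$ is within that factor of $\sum_k\ell_k(x_k)$ for every $x$. If the algorithm also succeeds, then
$$\sum_k\ell_k(\hat x_k)\le(1+4\varepsilon)\sum_k\min\ell_k .$$
Let $X$ count the coordinates with $\sigma_k\hat x_k\le0$. The last display implies $X\omega^2/8\le8\varepsilon d$, that is, $X\le d/100$. This happens with probability at least $0.65$, so $\mathbb EX\le0.36d$.

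We now apply Assouad's argument. Let $Q_k$ be the number of queries to coordinate $k$. Changing the sign of $\sigma_k$ changes the law of one such label by a Kullback–Leibler divergence of
$$\Lambda^{-p}\omega\ln\frac{1+\omega}{1-\omega}\le4\Lambda^{-p}\omega^2 .$$
The chain rule, Pinsker's inequality and Jensen's inequality give
$$\Pr[\sigma_k\hat x_k\le0]\ge\tfrac12\Big(1-\sqrt{2\Lambda^{-p}\omega^2\,\mathbb EQ_k}\Big).$$
Summing over $k$ gives $\mathbb EX\ge\frac d2\big(1-\sqrt{2\Lambda^{-p}\omega^2Q/d}\big)$. Comparing the two bounds on $\mathbb EX$ yields
$$Q\ge\frac{d\Lambda^p}{26\,\omega^2}=\Omega\big(d\,\varepsilon^{p/s-1-p/2}\big).$$

**The case $p>2$.** As in the lower bounds of [15, 19], we hide one outlier among nearly orthogonal rows. If $s=p$, put $\kappa=0$; no restriction on $1/\varepsilon$ is needed in that case. Let $h\ge2$ be the largest power of two with $h^2\le d$, and set
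$$k=\lceil p+4\kappa\rceil,\qquad L=\lceil h^p\varepsilon^{p/s-1}\rceil,\qquad n=\Big\lfloor\frac{\varepsilon^{1-p}}{2(5k)^p}\Big\rfloor,\qquad m=Ln .$$
For small $\varepsilon$ we have $n\ge1$. Since $d\le h^4$, we also have $L\le h^{k+1}$.

Choose $L$ distinct polynomials of degree at most $k$ over the field with $h$ elements. Let $v_1,\dots,v_L\in\{0,1\}^{h^2}$ be the indicators of their graphs, padded with zeros to length $d$. Then $\langle v_j,v_j\rangle=h$, and $0\le\langle v_j,v_l\rangle\le k$ for $j\ne l$.

Use $n$ blocks with $z=\langle v_j,x\rangle$ for each $j$. One uniformly random block receives the outlier label $y=\sigma m^{1/p}$, where $\sigma$ is a uniform sign. All other blocks are ordinary. Let $v$ be the direction of the outlier block. Then $F(0)\le2m$, and $F(x)\ge F(0)$ whenever $\sigma\langle v,x\rangle\le0$.

Consider the point $x=\sigma\varepsilon^{1/s}v/k$. By (15), the loss of each block of another direction rises by at most $\varepsilon$. The loss of each ordinary block of direction $v$ rises by at most $h^p\varepsilon^{p/s}\le\varepsilon L$. The total rise is therefore at most $2\varepsilon m$.

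The loss of the outlier changes from $m$ to $m|1-t|^p$, where
$$t^p=\frac{h^p\varepsilon^{p/s}}{k^pLn}\in\big[(5\varepsilon)^p,\ 4(5\varepsilon)^p\big].$$
For small $\varepsilon$ we have $5\varepsilon\le t\le1$, so this loss falls by at least $5\varepsilon m$. Hence $\mathrm{OPT}\le F(0)-3\varepsilon m$, which implies $(1+\varepsilon)\mathrm{OPT}<F(0)$. A successful output must therefore satisfy $\sigma\langle v,\hat x\rangle>0$.

Compare the execution with one that uses the same randomness but sees only ordinary labels. The two agree unless the latter queries the outlier's position, which has probability at most $Q/m$. The output of the latter execution is independent of $\sigma$ given that position. So the success probability is at most $\frac12+Q/m$. It follows that
$$Q\ge m/6=\Omega\big(d^{p/2}\varepsilon^{p/s-p}\big).\qquad∎$$

Corollary 1 is the case $s=\max\{2,p\}$ of Theorems 2 and 3.
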